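# THE MULTIPLIER RULE IN ABSTRACT SPACE BY NESTED BALLS

Claude

*Autonomous unpublished manuscript*

## Introduction

This note gives a short proof of the multiplier rule for a functional minimized on a region of a Banach space, subject to an equation with values in another Banach space.

Goldstine [4, Theorem 4.2] proved the rule for data of class $C''$, with no hypothesis on the range of the differential of the constraint. The multiplier he obtains is continuous when that differential is onto, and in general is only required to be linear. His proof rests on a theory of linear dependence of operators and on a mapping theorem of Graves [5].

The shortest earlier proof known to us is the textbook one, which goes back to Lyusternik [10]; see [7], [9, Chapter 9] and, for a compact form of its middle stage, [6, Section 1.2]. It has three stages:

1. The open mapping theorem, proved by a category argument and a series, solves the linearized equation with a bound.
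2. A second series, built on the first, solves the nonlinear equation.
3. The open mapping theorem, or a theorem on the range of an adjoint, is used again to obtain a continuous multiplier.

The elementary proofs in [1] and the similar literature treat finitely many constraints and depend on compactness, so they do not reach this theorem.

In the proof below the linearized equation is never solved. The category argument alone shows that a ball whose center nearly satisfies the constraint contains a ball of half the radius with the same property. One sequence of nested balls then replaces both series, and the nesting takes care of both convergence and staying in the region. The third stage disappears, because minimality yields an inequality which defines the multiplier and bounds it at once. We use no open mapping theorem, implicit function theorem, quotient space, adjoint or variational principle.

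The ingredients are old, and our claim is only to this shorter way of assembling them. The correction step is that of Lyusternik and Graves, and Lemma 2.1 is a form of the distance estimate in [7]. That approximate solutions suffice at each step is the idea of the Banach–Schauder proof of the open mapping theorem; for nonlinear versions see Pták [11], Dmitruk, Milyutin and Osmolovskii [3], and [6, Section 3.2]. The passage from a distance estimate to an inequality for the functional is the principle of exact penalization [2, Proposition 2.4.3].

Section 1 fixes the notation, and Sections 2 and 3 contain the whole proof. The last two sections obtain the classical second-order conditions from the same lemma. Section 4 proves the sufficient condition when the range of the differential is closed, and shows that [4, Theorem 5.1], which omits that hypothesis, is false as printed. Section 5 proves the necessary condition when the differential is onto, without the product decomposition assumed in [4, Theorem 6.1].

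## 1. Formulation of the problem

Let $R$ and $S$ be real Banach spaces. On a region of $R$ we are given an operator $F$ with values in $S$ and a real functional $G$. The zeros of $F$ are the *admissible* points. We place the admissible point under study at the origin and arrange that $G(0)=0$. It is a *minimizing* point if $G\ge 0$ at all admissible points in some neighborhood of it.

In Sections 2 and 3 we assume only that $F$ is continuously Fréchet differentiable near the origin and that $G$ is Fréchet differentiable at the origin. This is less than the class $C''$ of [4]. Write

$$f(r)=dF(0;r),\qquad g(r)=dG(0;r),\qquad S_0=f(R),$$

and let $R_f$ be the null space of $f$. The closed ball in $R$ with center $x$ and radius $\rho\ge0$ is denoted by $B(x,\rho)$.

Following [4], we say that the *multiplier rule* holds if there are a number $l$ and a linear functional $L$ on a linear manifold of $S$ containing $S_0$, not both zero, such that

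$$lg(r)+Lf(r)=0\qquad(r\in R).\tag{1.1}$$

The proof uses three standard facts.

* *Baire's theorem.* If a Banach space is a countable union of closed sets, one of them has an interior point.
* *Nested balls.* A decreasing sequence of closed balls in a Banach space, with radii tending to zero, has a common point.
* *The mean value inequality.* A map whose differential has norm at most $c$ throughout a ball is Lipschitz on that ball with constant $c$.

## 2. Existence of admissible points

**LEMMA 2.1.** *If $S_0=S$, there are positive numbers $K,\delta$ such that every ball $B(x,\rho)\subset B(0,\delta)$ with $K|F(x)|\le\rho$ contains an admissible point.*

The sets $f(B(0,n))$, $n=1,2,\dots$, cover $S$. By Baire's theorem the closure of one of them has an interior point. Being convex and symmetric, this closure contains a ball about the origin. By homogeneity there is therefore a $K>0$ such that, for every $\rho>0$,

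$$K|s|\le\rho\quad\text{implies}\quad s\in\overline{f(B(0,\rho/2))}.\tag{2.1}$$

By the mean value inequality for $F-f$, there is a $\delta>0$ such that

$$K|F(x+r)-F(x)-f(r)|\le |r|/2\qquad(x,\ x+r\in B(0,\delta)).\tag{2.2}$$

Call a ball $B(x,\rho)\subset B(0,\delta)$ *good* if $K|F(x)|\le\rho$. A good ball of radius zero is an admissible point, so let $B(x,\rho)$ be good with $\rho>0$. By (2.1) with $s=-F(x)$, there is an $r$ with $|r|\le\rho/2$ and $K|F(x)+f(r)|\le\rho/4$. Then $B(x+r,\rho/2)\subset B(x,\rho)$, and (2.2) gives

$$K|F(x+r)|\le\rho/4+\rho/4=\rho/2 .$$

So every good ball contains a good ball of half its radius. Repeating this, we get nested balls which shrink to a point. Their centers tend to that point, and the values of $F$ at their centers tend to zero. By continuity the point is admissible. ∎

## 3. The multiplier rule

**THEOREM 3.1.** *Under the hypotheses of Section 1, every minimizing point satisfies the multiplier rule. If $S_0\ne S$, it does so with $l=0$. If $S_0=S$, it does so with $l=1$, and the corresponding $L$ is unique and continuous on $S$.*

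If $S_0\neq S$, choose $s^*$ outside $S_0$ and, as in [4], put $l=0$ and $L(s+as^*)=a$ for $s\in S_0$ and real $a$.

Suppose now that $S_0=S$, and fix $r\in R$. Since $F(tr)=tf(r)+o(t)$, the ball $B(tr,K|F(tr)|)$ lies in $B(0,\delta)$ for small $t>0$. By Lemma 2.1 it contains an admissible point $y_t$, and so

$$|y_t-tr|\le tK|f(r)|+o(t).\tag{3.1}$$

In particular $y_t=O(t)$. As the origin is minimizing,

$$0\le G(y_t)=g(y_t)+o(t)\le t\bigl(g(r)+K|g|\,|f(r)|\bigr)+o(t),$$

where $|g|$ is the norm of $g$. Divide by $t$, let $t\to0$, and do the same with $-r$ in place of $r$. The result is

$$|g(r)|\le K|g|\,|f(r)|\qquad(r\in R).\tag{3.2}$$

Hence $Lf(r)=-g(r)$ is a consistent definition of a linear functional $L$ on $f(R)=S$, and $L$ has norm at most $K|g|$. It is the only solution of (1.1) with $l=1$, because $f$ is onto. ∎

This contains the remaining assertions of [4, Theorems 4.1 and 4.2]. By (3.2), at a minimizing point with $S_0=S$ the functional $g$ vanishes on $R_f$. Such a point is thus *normal* in the sense of [4], and the exceptional case considered there cannot arise.

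At a normal point which is not assumed to be minimizing, the origin still minimizes $g$ subject to $f=0$. Theorem 3.1, applied to this linear problem, supplies the unique continuous $L$. Finally, the construction for $S_0\ne S$ made no use of minimality.

## 4. Sufficient conditions

From here on $F$ and $G$ are of class $C''$, that is, twice continuously differentiable. Suppose that (1.1) holds with $l=1$ and with $L$ continuous on $S$, and put

$$H=G+LF,\qquad Q(r)=d^2H(0;r,r).$$

The first differential of $H$ vanishes at the origin, and $H=G$ at admissible points. Taylor's formula therefore gives

$$G(x)=\tfrac12Q(x)+o(|x|^2)\qquad(x\text{ admissible},\ x\to0).\tag{4.1}$$

**THEOREM 4.1.** *Let $F$, $G$, $L$ be as just described. Suppose that $S_0$ is closed and that $Q(r)\ge m|r|^2$ on $R_f$ for some $m>0$. Then $G(x)>0$ for every admissible $x\ne0$ near the origin.*

Apply Lemma 2.1 to the linear operator $f$, regarded as a map onto the Banach space $S_0$. For each small $x$ it gives a $z\in R_f$ with $|x-z|\le K|f(x)|$. If $x$ is admissible, then $f(x)=f(x)-F(x)=o(|x|)$, so that $|x-z|=o(|x|)$. Consequently

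$$Q(x)=Q(z)+o(|x|^2)\ge m|x|^2+o(|x|^2),$$

and (4.1) completes the proof. ∎

In [4, Theorem 5.1] this conclusion is asserted with no condition on $S_0$, but some condition is needed. Take $R=\mathbb R\times\ell^2$, $S=\ell^2$, and the continuous polynomials

$$F(t,x)=\bigl(x_n/n-x_n^2\bigr)_{n\ge1},\qquad G(t,x)=t^2-|x|^2 .$$

At the origin $g=0$, so (1.1) holds with $l=1$ and $L=0$. Also $R_f=\mathbb R\times\{0\}$, and $Q(t,0)=2t^2$. Yet if $e_n$ is the $n$th coordinate vector, the points $(0,e_n/n)$ are admissible, tend to the origin, and give $G$ the values $-1/n^2$.

The argument in [4] applies positivity of the second differential to a difference of admissible points, which need not belong to $R_f$. The error does not affect the multiplier rule.

## 5. Normal points

**THEOREM 5.1.** *Let $F$ and $G$ be of class $C''$, and let the origin be a minimizing point with $S_0=S$. If $Q$ is formed with the multiplier $L$ of Theorem 3.1, then $Q(r)\ge0$ for every $r\in R_f$.*

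For $r\in R_f$ the admissible points in (3.1) satisfy $y_t=tr+o(t)$. By (4.1),

$$0\le G(y_t)=\tfrac12t^2Q(r)+o(t^2),$$

and it remains to divide by $t^2$ and let $t\to0$. ∎
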